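# A Short Convergence Proof of Benders Decomposition for Multistage Distributionally Robust Linear Programs on a Scenario Tree

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Yu, Sun and Wang for nested Benders decomposition of multistage distributionally robust linear programs on a finite scenario tree. The exact and the approximate node subproblems are assumed to have finite optimal values for every nonnegative decision of the parent node. Along any convergent subsequence of iterates, the approximate values then converge to the true ones, and the limit is optimal at every node. The proof applies one elementary fact, the upper semicontinuity of a finite convex function on the nonnegative orthant, to the value functions and to the supremum of all cuts. It needs no bound on the slopes of the cuts. The assumptions of bounded subgradients, inf-compactness and uniqueness of the worst-case distribution in the original theorem are not used.

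**Keywords** multistage stochastic programming · distributionally robust · scenario tree · Benders decomposition · upper semicontinuity

**Mathematics Subject Classification** 90C15 · 90C25 · 90C47

## 1 Introduction

Multistage stochastic programming models decisions that are taken in turn while a random process is revealed. When the process has finitely many realizations, they form a scenario tree. If the transition probabilities are only partly known, one may guard at each node against the worst member of an ambiguity set. In the linear case this gives the problem

$$
\min_{\substack{A_1x_1=b_1\\ x_1\ge0}} c_1^\top x_1+\sup_{P_2\in\mathbb P_2}\mathbb E\Big[\min_{\substack{B_2x_1+A_2x_2=b_2\\ x_2\ge0}} c_2^\top x_2+\cdots+\sup_{P_T\in\mathbb P_T}\mathbb E\big[\min_{\substack{B_Tx_{T-1}+A_Tx_T=b_T\\ x_T\ge0}}c_T^\top x_T\big]\Big]. \tag{1}
$$

Yu, Sun and Wang [1] studied (1) with the moment ambiguity sets of Delage and Ye [2] and solved it by nested Benders decomposition [3, 4]. Their cost-to-go functions need not be polyhedral, so convergence cannot be obtained by counting cuts. Their main result [1, Theorem 30] states that, under several regularity assumptions, the approximate values converge along any convergent subsequence of iterates and the limit is optimal.

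The difficulty in results of this type lies in the slopes of the cuts. The standard argument, which goes back to Kelley [5], evaluates a cut $\ell^m$ generated at $x^m$ at a later iterate $x^k$:

$$
\ell^m(x^k)=\ell^m(x^m)+(g^m)^\top(x^k-x^m).
$$

Both indices then tend to infinity, and the last term is controlled by bounding $g^m$. In a multistage problem $g^m$ is a subgradient of an approximation that changes at every iteration, so the bound needs its own proof. In [1] it is obtained from stability theory for parametric programs, sum and chain rules for subdifferentials, and uniqueness of the worst-case distribution.

Other analyses reach a similar bound more directly. Girardeau, Leclère and Philpott [6] and, for risk-averse problems, Guigues [7] derive it from feasibility on an enlargement of the state sets. Ahmed, Cabral and Freitas Paulo da Costa [8] prove optimality of cluster points on a full scenario tree for uniformly Lipschitz cuts. Zhang and Sun [9] impose bounds on the dual variables in the distributionally robust case. The recent complexity analysis of Leclère [10] also works with uniformly Lipschitz cuts.

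The closest arguments to ours are those of Akian, Chancelier and Tran [11, 12], from whom we take the idea of working with the monotone limit of the approximations. They control this limit through a common modulus of continuity and the Arzelà–Ascoli theorem. A related use of polyhedral geometry appears in the finite termination proof of [13, Proposition 2], where Benders cuts are compared at the vertices of a polytope.

The contribution of this paper is a proof from which the slope estimate is absent. The two limits are taken one after the other. A fixed cut is continuous, whatever its slope. The supremum of all cuts is a single finite convex function on the nonnegative orthant, so it is upper semicontinuous by a theorem of Gale, Klee and Rockafellar [14], whose required case is proved below in a few lines. These two observations and one induction over the tree give all conclusions of [1, Theorem 30]. No compactness, equicontinuity or subdifferential calculus enters the convergence argument. The only regularity assumption is finiteness of the exact and approximate subproblems for nonnegative parent decisions.

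Section 2 describes the model and the method. Section 3 proves the theorem. Section 4 gives an example in which the slopes are unbounded, and Section 5 concludes.

## 2 The Model and the Decomposition Method

Let $\mathcal N$ be the node set of a finite tree with root $i_0$. A node $i$ has parent $a(i)$, set of children $\mathcal T(i)$, and data $c_i,A_i,B_i,b_i$. At a leaf $\mathcal T(i)$ is empty. At the root we put $B_{i_0}=0$ and $x_{a(i_0)}=0$. For a parent decision $u\ge0$, the feasible set of node $i$ is

$$
C_i(u)=\{x\ge0:\ B_iu+A_ix=b_i\}.
$$

Each non-leaf node carries a nonempty closed set $\mathbb P_i$ of probability vectors on $\mathcal T(i)$. In [1] it is given by the moment conditions

$$
\Big(\sum_jp_j\eta_{ij}-\mu_i\Big)^{\!\top}\Sigma_i^{-1}\Big(\sum_jp_j\eta_{ij}-\mu_i\Big)\le\gamma_1,\qquad
\sum_jp_j(\eta_{ij}-\mu_i)(\eta_{ij}-\mu_i)^\top\preceq\gamma_2\Sigma_i,
$$

where $\eta_{ij}$ is the realization at child $j$. This particular form will play no role. Define

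$$
\rho_i(q)=\max_{p\in\mathbb P_i}\sum_{j\in\mathcal T(i)}p_jq_j,
$$

and let $\rho_i=0$ at a leaf. The function $\rho_i$ is convex and nondecreasing. It is also continuous, since $|\rho_i(q)-\rho_i(q')|\le\max_j|q_j-q_j'|$.

The dynamic programming equations of (1) are

$$
Q_i(u)=\inf_{x\in C_i(u)}\{c_i^\top x+\mathcal Q_i(x)\},\qquad
\mathcal Q_i(x)=\rho_i\big((Q_j(x))_{j\in\mathcal T(i)}\big). \tag{2}
$$

Unless stated otherwise, all functions and all inequalities between functions are considered on the nonnegative orthant. A *feasible policy* is a family $x=(x_i)_{i\in\mathcal N}$ with $x_i\in C_i(x_{a(i)})$ for all $i$. Its cost is $J_{i_0}(x)$, where

$$
J_i(x)=c_i^\top x_i+\rho_i\big((J_j(x))_{j\in\mathcal T(i)}\big). \tag{3}
$$

At iteration $k$ the method adds an affine function $\ell_i^k$, called a cut, at every node $i$. At a leaf we set $\ell_i^k=0$. For $k\ge2$ the approximations are

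$$
\tilde{\mathcal Q}_i^k=\max_{1\le m<k}\ell_i^m,\qquad
\hat Q_i^k(u)=\inf_{x\in C_i(u)}\{c_i^\top x+\tilde{\mathcal Q}_i^k(x)\},\qquad
\hat{\mathcal Q}_i^k(x)=\rho_i\big((\hat Q_j^k(x))_{j\in\mathcal T(i)}\big). \tag{4}
$$

All three are nondecreasing in $k$, because cuts are only added.

**Algorithm 1** (the decomposition method of [1]). For $k=1,2,\dots$, perform the following steps.

*Forward Step.* Visit the nodes from the root to the leaves. If $k=1$, take any $x_i^1\in C_i(x^1_{a(i)})$. If $k\ge2$, take $x_i^k\in C_i(x^k_{a(i)})$ such that

$$
c_i^\top x_i^k+\tilde{\mathcal Q}_i^k(x_i^k)=\hat Q_i^k(x^k_{a(i)}). \tag{5}
$$

*Backward Step.* Visit the nodes from the leaves to the root. At a non-leaf node $i$, take an affine function $\ell_i^k$ such that

$$
\ell_i^k\le\hat{\mathcal Q}_i^{k+1},\qquad \ell_i^k(x_i^k)=\hat{\mathcal Q}_i^{k+1}(x_i^k). \tag{6}
$$

The function $\hat{\mathcal Q}_i^{k+1}$ involves only the cuts of the children of $i$, which are available at that moment. At a leaf (6) holds trivially. The stopping test of [1] is omitted, since the convergence theorem concerns an infinite sequence of iterates.

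**Assumption 1** *For every $i\in\mathcal N$ and every $u\ge0$,*

(i) *$C_i(u)$ is nonempty;*

(ii) *$Q_i(u)>-\infty$, and $\hat Q_i^k(u)>-\infty$ for $k\ge2$.*

**Remarks.**

(i) Assumption 1 is contained in parts (i) and (ii) of [1, Assumption 11].

(ii) Proceeding from the leaves to the root, it shows that all functions in (2) and (4) are finite. In particular, the linear program behind (5) has a solution.

In [1] the cut is read off from a conic program. We check that this cut satisfies (6), so that nothing has to be quoted from [1]. Fix $k$ and a non-leaf node $i$, and write $\ell_j^m(y)=\alpha_{jm}^\top y+\beta_{jm}$ for $j\in\mathcal T(i)$ and $m\le k$. Let $\Pi$ be the set of triples $z=(p,d,\pi)$ with

$$
p\in\mathbb P_i,\qquad d_{jm}\ge0,\qquad \sum_md_{jm}=p_j,\qquad A_j^\top\pi_j\le p_jc_j+\sum_md_{jm}\alpha_{jm}\qquad(j\in\mathcal T(i)),
$$

and put

$$
D(x,z)=\sum_{j\in\mathcal T(i)}\Big[\pi_j^\top(b_j-B_jx)+\sum_md_{jm}\beta_{jm}\Big].
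$$

Maximizing $D(x_i^k,\cdot)$ over $\Pi$ is program (30) of [1]. When the children are leaves it is program (42) of [1], whose weights are understood to form a probability vector. The slope $-\sum_jB_j^\top\pi_j$ of $D(\cdot,z)$ is the one used there.

**Proposition 2** *Under Assumption 1, $D(x_i^k,\cdot)$ attains its maximum over $\Pi$. For every maximizer $z$, the function $\ell_i^k=D(\cdot,z)$ satisfies (6).*

*Proof* Fix $x\ge0$ and $p\in\mathbb P_i$. The linear program

$$
\min\Big\{\sum_jp_j(c_j^\top y_j+h_j):\ y_j\in C_j(x),\ \ h_j\ge\alpha_{jm}^\top y_j+\beta_{jm}\ \text{ for all } j,m\Big\}
$$

has the finite value $\sum_jp_j\hat Q_j^{k+1}(x)$. Its dual is the maximization of $D(x,z)$ over the points $z\in\Pi$ with this $p$. By linear programming duality and compactness of $\mathbb P_i$, we get $\max_{z\in\Pi}D(x,z)=\hat{\mathcal Q}_i^{k+1}(x)$, with the maximum attained. As $\Pi$ does not depend on $x$, both parts of (6) follow. □

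**Lemma 3** *Under Assumption 1, for every node $i$ the function $Q_i$ is convex, $\ell_i^k\le\mathcal Q_i$ for $k\ge1$, and $\hat Q_i^k\le Q_i$ for $k\ge2$.*

*Proof* We use induction from the leaves. Suppose the statement holds for the children of $i$, if there are any. Then (6) and the monotonicity of $\rho_i$ give $\ell_i^k\le\hat{\mathcal Q}_i^{k+1}\le\mathcal Q_i$. Hence $\tilde{\mathcal Q}_i^k\le\mathcal Q_i$ and $\hat Q_i^k\le Q_i$. Moreover, $\mathcal Q_i$ is convex because $\rho_i$ is convex and nondecreasing. So $Q_i$ is convex, being obtained by minimizing a convex function over $x$ subject to linear constraints in $(u,x)$. □

## 3 Convergence of the Method

The only tool is the following special case of the Gale–Klee–Rockafellar theorem [14].

**Lemma 4** *If $f:\mathbb R^n_+\to\mathbb R$ is convex, then $\limsup_{y\to x,\ y\ge0}f(y)\le f(x)$ for every $x\ge0$.*

*Proof* Choose $r>0$ not exceeding any positive coordinate of $x$. Let $V$ be the finite set of those points $x\pm re_s$, $s=1,\dots,n$, that are nonnegative, where $e_s$ is the $s$th unit vector.

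Take $y\ge0$ with $\|y-x\|_1\le r$. Put $t_s=|y_s-x_s|/r$. Put $v^s=x+re_s$ if $y_s\ge x_s$, and $v^s=x-re_s$ otherwise. In the second case $x_s>0$, so $v^s\in V$ in both cases. Since $y=(1-\sum_st_s)x+\sum_st_sv^s$ is a convex combination,

$$
f(y)\le f(x)+\frac{\|y-x\|_1}{r}\,\max_{v\in V}|f(v)-f(x)|.
$$

The last term tends to zero as $y\to x$. □

We can now prove the convergence theorem.

**Theorem 5** *Suppose that Assumption 1 holds, and let $\{x^k\}_{k\in K}$ be a subsequence of the iterates of Algorithm 1 that converges to $x^*$. Then, for every $i\in\mathcal N$, as $k\to\infty$ in $K$,*

(i) $\hat Q_i^k(x^k_{a(i)})\to Q_i(x^*_{a(i)})$;

(ii) $\hat{\mathcal Q}_i^k(x_i^k)\to\mathcal Q_i(x_i^*)$;

(iii) $\tilde{\mathcal Q}_i^k(x_i^k)\to\mathcal Q_i(x_i^*)$;

(iv) *$x_i^*$ attains the infimum that defines $Q_i(x^*_{a(i)})$ in (2).*

*Consequently, $x^*$ is an optimal policy for the whole multistage problem.*

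*Proof* All limits are taken along $K$. The constraints are closed, so $x^*$ is a feasible policy. We use induction from the leaves. Fix a node $i$ and suppose that (i) holds for its children, if there are any. Then (ii) holds for $i$ by continuity of $\rho_i$.

Let

$$
L_i=\sup_{m\ge1}\ell_i^m
$$

be the supremum of all cuts ever generated at $i$. It is convex, and it is finite by Lemma 3. By (6),

$$
L_i(x_i^k)\ge\ell_i^k(x_i^k)=\hat{\mathcal Q}_i^{k+1}(x_i^k)\ge\hat{\mathcal Q}_i^k(x_i^k).
$$

Lemma 4, applied to $L_i$, and (ii) therefore give $L_i(x_i^*)\ge\mathcal Q_i(x_i^*)$.

For a fixed $m$ we have $\tilde{\mathcal Q}_i^k(x_i^k)\ge\ell_i^m(x_i^k)$ once $k>m$, and $\ell_i^m(x_i^k)\to\ell_i^m(x_i^*)$. Taking the supremum over $m$ yields

$$
\liminf\tilde{\mathcal Q}_i^k(x_i^k)\ge L_i(x_i^*)\ge\mathcal Q_i(x_i^*). \tag{7}
$$

It follows that

$$
\begin{aligned}
Q_i(x^*_{a(i)})&\le c_i^\top x_i^*+\mathcal Q_i(x_i^*) &&\text{by feasibility of }x_i^*,\\
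&\le\liminf\hat Q_i^k(x^k_{a(i)}) &&\text{by (5) and (7)},\\
&\le\limsup\hat Q_i^k(x^k_{a(i)})\\
&\le\limsup Q_i(x^k_{a(i)}) &&\text{by Lemma 3},\\
&\le Q_i(x^*_{a(i)}) &&\text{by Lemma 4, applied to }Q_i.
\end{aligned}
$$

Equality must hold throughout, which proves (i) and (iv). Subtracting $c_i^\top x_i^k$ in (5) then gives (iii). This completes the induction.

Finally, for any feasible policy $x$, induction from the leaves in (3) gives

$$
J_i(x)\ge c_i^\top x_i+\mathcal Q_i(x_i)\ge Q_i(x_{a(i)}).
$$

For $x=x^*$ the same induction and (iv) give equalities. At the root, $J_{i_0}(x^*)=Q_{i_0}(0)\le J_{i_0}(x)$. □

**Remarks.**

(i) Statements (i)–(iv) are the conclusions of [1, Theorem 30]. By Proposition 2 they apply to the cuts computed there. Four hypotheses of that theorem have not been used:

- inf-compactness [1, Assumption 11(iii)];
- the bound on the subgradients of $\mathcal Q_i$ [1, Assumption 20];
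- uniqueness of the worst-case distributions;
- the conditions on the relative interiors of the domains.

The Slater condition [1, Assumption 4] is not needed either, beyond $\mathbb P_i\ne\emptyset$.

(ii) The lower bounds $\hat Q^k_{i_0}(0)$ are nondecreasing. Hence, as soon as the iterates have a cluster point, the whole sequence of lower bounds converges to the optimal value. As in [1, Theorem 30], the existence of a cluster point is a hypothesis. It holds, for example, if the set of feasible policies is bounded.

(iii) The first inequality in (7) is the elementary half of the epi-convergence of a monotone sequence of functions; see [15, Proposition 7.4].

## 4 An Example with Unbounded Slopes

The following instance shows that Assumption 1 implies neither a bound on the slopes nor uniqueness of the worst-case distribution.

The root has a scalar decision $x\ge0$ with cost $x$ and no other constraint. It has two children, both leaves, each with a scalar decision $y\ge0$, the constraint $y=x$, and zero cost. The ambiguity set consists of all probability vectors on the two children.

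Here $\mathcal Q_{i_0}=0$ on $[0,\infty)$, and every distribution is a worst-case distribution. On the whole line, $\mathcal Q_{i_0}(x)=+\infty$ for $x<0$. Thus $\partial\mathcal Q_{i_0}(0)=(-\infty,0]$, and [1, Assumption 20] fails.

In Proposition 2 we have $D(x,z)=(\pi_1+\pi_2)x$ with $\pi_1,\pi_2\le0$. At $x=0$ every feasible $z$ is a maximizer. Hence

$$
x_{i_0}^k=0,\qquad \ell_{i_0}^k(x)=-(k-1)x\qquad(k\ge1)
$$

is a run of Algorithm 1 whose slopes are unbounded. Assumption 1 holds for this run, so Theorem 5 applies.

## 5 Conclusion

When the exact and approximate subproblems are finite for all nonnegative parent decisions, the convergence theorem of [1] follows from one induction over the tree and the upper semicontinuity of finite convex functions on the orthant. The argument covers arbitrary nonempty closed ambiguity sets on the children of a node, and arbitrary cuts that satisfy (6).

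The cost-to-go functions need not be polyhedral, but the polyhedrality of the orthant is used: Lemma 4 fails on a convex set at any point where the set is not polyhedral [16]. The proof treats forward and backward steps that visit the whole tree, and it gives no rate. For sampling and for complexity bounds we refer to [6, 7, 9, 10].
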